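\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dL}{\mathrm{d}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Scaled Eigenvalues and Lyapunov Exponents for Long Products of Exchangeable Random Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Multiply $m$ independent copies of an invertible $n\times n$ random matrix whose law is unchanged by permutations of the rows and of the columns, and let $m$ and $n$ both tend to infinity, at any relative speed. If the logarithms of the singular values of a factor are uniformly integrable, we prove that the $m$-th roots of the singular values of the product have asymptotically the same empirical distribution as the exponentials of the Lyapunov exponents. Thus the limits in $m$ and $n$ commute. If the rows also carry independent uniform phases, the same holds for the moduli of the eigenvalues. In that case, for factors that stay away from monomial matrices, a condition on the determinant replaces all information on small singular values. Under a concentration condition, the limit is the radial part of the limiting Brown measure of one factor, whenever the latter exists. For long products of ratios of complex isotropic $\alpha$-stable matrices the limiting distribution function is $r^\alpha/(1+r^\alpha)$, which is the spherical law when $\alpha=2$. For long products of sums of $d$ permutation matrices with random phases it is the radial part of the oriented Kesten--McKay law.
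}

\section{Introduction}\label{intro}

Random matrices are used as models throughout physics, statistics and engineering; Akemann, Baik and Di Francesco (2011) give a broad survey. Their products describe linear systems driven by noise. Examples are large populations (Cohen and Newman, 1984), directed polymers (Cook and Derrida, 1990) and deep neural networks (Hanin and Nica, 2020). In such problems both the dimension and the number of factors are large.

Let $X_1,X_2,\dots$ be independent copies of an invertible $n\times n$ random matrix $X$, and set
\begin{equation}\label{product}
P_m=X_m\cdots X_2X_1 .
\end{equation}
Write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of a matrix $M$. There are two classical ways to study \eqref{product}. If $n$ is fixed and $\log\|X^{\pm1}\|$ are integrable, then $m^{-1}\log s_j(P_m)$ converges almost surely to a constant $\gamma_j$, the $j$-th Lyapunov exponent (Oseledets, 1968). If instead $n\to\infty$ first, the factors become operators in a finite von Neumann algebra. The limit in $m$ is then governed by free probability and by the Brown measure, which is the operator analogue of the eigenvalue distribution; see Kargin (2008) and Haagerup and Schultz (2009). Neither theory says that the two answers agree, or describes what happens in between.

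The spherical ensemble is an example in which everything can be computed. Here $X=A^{-1}B$, where the entries of $A$ and $B$ are independent standard complex normal variables. Let $z_1,\dots,z_n$ be the eigenvalues of $P_m$. Their limiting distribution for fixed $m$ is due to G\"otze, K\"osters and Tikhomirov (2015) and Zeng (2016). Chang and Qi (2017) found that for every sequence $m=m_n$ the arguments become uniform and
\begin{equation}\label{CQ}
\frac1n\#\{j:|z_j|^{1/m_n}\le r\}\to\frac{r^2}{1+r^2},\qquad r>0,
\end{equation}
almost surely. So the limit does not depend on $m_n$, and it can be read from a single factor. Jiang and Qi (2019) had treated Ginibre and truncated unitary matrices. Both proofs start from an exact joint density.

For singular values, Newman (1986) considered rotationally invariant factors, and Isopi and Newman (1992) obtained the limit of the Lyapunov exponents for a class of matrices with i.i.d.\ entries. Simultaneous limits were studied by Hanin and Paouris (2021) for Gaussian factors, by Gorin and Sun (2022) for unitarily invariant factors, and by Hanin and Jiang (2025) for i.i.d.\ entries with a bounded density and a finite fourth moment. In all these models one factor expands the volume of every $k$-dimensional subspace by essentially the same amount. This fails for sparse and for heavy-tailed matrices, where the expansion depends on the position of the subspace relative to the coordinate axes.

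In this paper we show that the two features of \eqref{CQ} noted above are consequences of permutation symmetry. We do not assume independent entries, a density or a finite variance. The results cover every sequence $m_n\to\infty$, under logarithmic moment conditions. For eigenvalues we also require random phases, and to identify the limit we require a concentration condition.

\section{Main Result}\label{main}

The law of $X$ depends on $n$, and unspecified limits are taken as $n\to\infty$. The letters $\Pi$ and $D$, with or without indices, denote a uniform permutation matrix and a diagonal matrix with independent entries uniform on the unit circle. They are independent of each other and of everything else. Put
\[
\Phi(M)=\sum_{i}\log^+s_i(M),\qquad
\|M\|_0=\inf\{\eta>0:\#\{i:s_i(M)>\eta\}\le\eta n\}.
\]
A matrix is \emph{monomial} if it is a permutation matrix times a diagonal matrix. Let $\kappa(M)$ be the infimum of $\|M-W\|_0$ over monomial $W$. We always assume the following two conditions.
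\begin{itemize}
\item[(C1)] $X$ is almost surely invertible, and $\Pi X\Pi'$ has the same law as $X$.
\item[(C2)] $\sup_n n^{-1}\E\Phi(e^{-R}X)\to0$ as $R\to\infty$, and the random variables $n^{-1}\log|\det X|$ are uniformly integrable.
\end{itemize}
The first half of (C2) says that $\log^+s$ is uniformly integrable, where $s$ is a uniformly chosen singular value of $X$. We also use three optional conditions.
\begin{itemize}
\item[(C3)] $DX$ has the same law as $X$.
\item[(C4)] $\sup_n n^{-1}\E\Phi(e^{-R}X^{-1})\to0$ as $R\to\infty$.
\item[(C5)] $\liminf_n\E\kappa(X)>0$.
\end{itemize}
Let $z_1,\dots,z_n$ be the eigenvalues of $P_{m_n}$, and define
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{|z_j|^{1/m_n}},\qquad
\nu_n=\frac1n\sum_{j=1}^n\delta_{s_j(P_{m_n})^{1/m_n}},\qquad
\lambda_n=\frac1n\sum_{j=1}^n\delta_{e^{\gamma_j}} .
\]
The measure $\lambda_n$ is deterministic and does not involve $m_n$. Let $\dL$ be the L\'evy distance.

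\begin{theorem}\label{thm1}
Assume {\rm(C1)} and {\rm(C2)}, and let $m_n\to\infty$.
\begin{itemize}
\item[\rm(i)] If {\rm(C3)} holds together with at least one of {\rm(C4)} and {\rm(C5)}, then $\dL(\mu_n,\lambda_n)\to0$ and $\dL(\nu_n,\lambda_n)\to0$ in probability.
\item[\rm(ii)] If {\rm(C4)} holds, then $\dL(\nu_n,\lambda_n)\to0$ in probability.
\end{itemize}
\end{theorem}

Part (ii) allows real and discrete matrices. To compute the limit from one factor we add a concentration condition.
\begin{itemize}
\item[(C6)] $X$ has the law of $\Pi A\Pi'$, where $A$ is a function of $O(n)$ independent random elements, and changing any one of them changes $A$ by a matrix of rank $O(1)$.
\end{itemize}
For instance, $A$ may be deterministic, may have independent rows, or may be a ratio of two independent matrices with independent rows.

\begin{theorem}\label{thm2}
In either case of Theorem~\ref{thm1}, assume also {\rm(C6)}. Suppose that for each $r>0$ the mean empirical distribution of the singular values of $X-rI$ converges weakly to $\sigma_r$, and put $U(r)=\int\log t\,d\sigma_r(t)$. Then $\lambda_n$ converges weakly to the probability measure $\mu$ on $(0,\infty)$ given by
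\[
\mu((0,r])=rU'(r),
\]
where $U'$ is the right derivative. Hence, for every $m_n\to\infty$, $\nu_n$ converges weakly to $\mu$ in probability, and in case {\rm(i)} so does $\mu_n$.
\end{theorem}

The measure $(2\pi)^{-1}\nabla^2U(|z|)$ is by definition the limiting Brown measure of $X$, and $\mu$ is its radial part.

For $0<\alpha\le2$, a real or complex \emph{isotropic $\alpha$-stable} variable is $\sqrt w\,g$. Here $g$ is a standard real or complex normal variable and $w$ is an independent positive $(\alpha/2)$-stable variable, with $w=1$ if $\alpha=2$.

\begin{corollary}\label{cor}
Let $m_n\to\infty$. In each of the following cases $\lambda_n$ and $\nu_n$ converge weakly to $\mu$, the latter in probability. So does $\mu_n$ in the complex case of {\rm(a)} and in case {\rm(b)}.
\begin{itemize}
\item[\rm(a)] $X=A^{-1}B$, where all entries of $A$ and $B$ are i.i.d.\ isotropic $\alpha$-stable, and
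\[
\mu((0,r])=\frac{r^\alpha}{1+r^\alpha},\qquad r>0 .
\]
\item[\rm(b)] $X=D_1\Pi_1+\dots+D_d\Pi_d$ for a fixed $d\ge2$, and
\[
\mu((0,r])=\frac{(d-1)r^2}{d^2-r^2},\qquad 0<r^2\le d .
\]
\item[\rm(c)] $X=\Pi_1+c\,\Pi_2$ for a fixed $c\in(0,1)$, and
\[
\mu((0,r])=\frac{r^4-(1-c^2)^2}{2(1+c^2)r^2-r^4-(1-c^2)^2},\qquad 1-c^2\le r^2\le1+c^2 .
\]
\end{itemize}
\end{corollary}

\noindent{\bf Remark 1.} For $\alpha=2$ the limit in (a) is that of \eqref{CQ}. The limit in (b) is the radial part of the oriented Kesten--McKay law, which Bordenave and Chafa\"\i\ (2012) conjectured for a single random regular digraph. Our proof of (b) uses no estimate on a least singular value. We make no claim for bounded $m_n$, and none about individual extreme exponents. In (c), for example, $\gamma_1=\log(1+c)$, and $e^{\gamma_1}$ lies outside the support of $\mu$.

\medskip
\noindent{\bf Remark 2.} Suppose that (C3) holds and $\mu_n\to\mu$. By rotation invariance, the mean of $n^{-1}\sum_j\delta_{(\arg z_j,|z_j|^{1/m_n})}$ converges to $\mathrm{Unif}[0,2\pi)\otimes\mu$. If $m_n=o(\sqrt n)$, the measure itself converges in probability. To see this, replace $P_m$ by $DP_m$, condition on $P_m$, and take $f(z)=\psi(m^{-1}\log|z|)e^{il\arg z}$ with $\psi\in C_c^2(\R)$ and an integer $l\ne0$. Then
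\[
\sum_jf(z_j)=\frac1{2\pi}\int\nabla^2f(z)\,\log|\det(zI-DP_m)|\,d^2z
\]
has mean zero, and $\|\nabla^2f\|_{L^1}=O(m)$. For uniform $\theta$ the variance of $\log|a+be^{i\theta}|$ is at most $\pi^2/12$. By the Efron--Stein inequality the logarithm above has variance at most $n$, so the sum is $O(m\sqrt n)$ in $L^2$. For larger $m_n$ we obtain uniformity of the arguments only in the mean.

\medskip
\noindent{\bf Remark 3.} Permutation invariance cannot be omitted. Let $X$ be $D$ times the cyclic shift with weights $2$ on one half of the cycle and $1/2$ on the other. All $\gamma_j$ vanish, but $\nu_n\to(\delta_2+\delta_{1/2})/2$ if $m_n=o(n)$. Nor can both (C4) and (C5) be omitted in (i). For $X=D\Pi\diag(e^{-n},1,\dots,1)\Pi'$ all $\gamma_j$ equal $-1$, but $\nu_n\to\delta_1$ if $m_n=o(n)$.

\section{Proof}\label{proof}

Submultiplicativity bounds the growth of a long product by that of its blocks. The task is to reverse this inequality with an error that is uniform in $n$. We first show that, with random phases, cancellation between blocks can only come from a change of basis by positive diagonal matrices. This step combines averaging over phases, in the spirit of Herman (1983), with an inequality of Gurvits. We then show that random permutations force such a change of basis to be almost scalar, unless the factors are almost monomial.

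For an invertible matrix $M$ put
\[
\Phi_k(M)=\sum_{i\le k}\log s_i(M),\qquad
\Psi(M)=\sum_i|\log s_i(M)|=2\Phi(M)-\log|\det M| .
\]
We use $\Phi_k$ and $\Phi$ for rectangular matrices too. Note that $\Phi_k$ is concave in $k$ and $\Phi=\max_{k\ge0}\Phi_k$. By (C2), the variables $\Psi(X)/n$ are uniformly integrable. Fix $K$ with $\E\Psi(X)\le Kn$. For $a\in\R^n$ let $e^a=\diag(e^{a_1},\dots,e^{a_n})$, and let $I_S$ be the projection on the coordinates in a set $S$. The following known facts will be needed.

\medskip
\noindent{\bf Result 1.} The functions $\Phi_k$, $\max_{j\le k}\Phi_j$, $\Phi$ and $\Psi$ are subadditive under matrix multiplication. The eigenvalues of $M$ satisfy $\sum\log^+|z_j|\le\Phi(M)$. For every index set $E$,
\begin{equation}\label{GN}
\sum_{i\in E}\log s_i(AMB)\le\sum_{i\in E}\log s_i(M)+\Phi_{|E|}(A)+\Phi_{|E|}(B).
\end{equation}
If $M'$ is obtained by deleting a total of $j$ rows and columns of $M$, then $s_i(M)\ge s_i(M')\ge s_{i+j}(M)$. Finally, $\det(I+|A+B|)\le\det(I+|A|)\det(I+|B|)$, where $|A|=(A^*A)^{1/2}$. These are the inequalities of Horn, Weyl, Gelfand--Naimark, Cauchy and Rotfel'd; see Chapters II--IV of Bhatia (1997).

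\medskip
\noindent{\bf Result 2.} Let $H_1,\dots,H_N$ be positive semidefinite $N\times N$ matrices and $f(x)=\det\sum x_iH_i$. The coefficient of $x_1\cdots x_N$ in $f$ is at least $N!\,N^{-N}\inf_{x>0}f(x)/(x_1\cdots x_N)$. See Gurvits (2008).

\medskip
\noindent{\bf Result 3.} Let $G$ be a finite directed multigraph with an $n\times n$ matrix $A^e$ on each edge $e=(u,v)$. Ignoring directions, contract each two-edge-connected component of $G$ to a \emph{node}. This gives a forest, whose edges are the bridges of $G$. Let $\chi(G)$ be the sum over the nodes of $(1-\text{degree}/2)^+$. Then
\[
\Big|\sum_{i}\prod_{e=(u,v)}A^e_{i(u)i(v)}\Big|\le n^{\chi(G)}\prod_e\|A^e\| ,
\]
where $i$ runs over all maps from the vertices to $\{1,\dots,n\}$. See Mingo and Speicher (2012).

\medskip
\noindent{\bf Result 4.} Let $M$ and $M'$ be sequences of random matrices, possibly dependent, that satisfy the first half of (C2). If the mean singular value distributions of $M$, $M'$ and $MM'$ converge to $\sigma$, $\sigma'$ and $\sigma''$, then
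$\int\log t\,d\sigma''=\int\log t\,d\sigma+\int\log t\,d\sigma'$ in $[-\infty,\infty)$. This is the multiplicativity of the Fuglede--Kadison determinant for affiliated operators with integrable $\log^+$, applied in a tracial ultraproduct of the algebras of random matrices. See Section 2 of Haagerup and Schultz (2007).

\begin{lemma}\label{lem1}
For deterministic $n\times n$ matrices $A_1,\dots,A_p$,
\[
\E\log|\det(I-D_pA_p\cdots D_1A_1)|\ge\inf\sum_{t=1}^p\Phi(e^{-a_t}A_te^{a_{t-1}})-np,
\]
where the infimum is over $a_0,\dots,a_p\in\R^n$ with $a_p=a_0$.
\end{lemma}

\begin{proof}
Let $N=np$, and let $M$ be the $N\times N$ matrix with $A_t$ in block $(t,t-1)$, indices modulo $p$, and zeros elsewhere. The determinant in the lemma is $\det(I-DM)$, with $D$ of size $N$. It is affine in each entry of $D$, and its coefficients are, up to sign, the principal minors of $M$. Since $\E\log|a+be^{i\theta}|=\log\max(|a|,|b|)$ for uniform $\theta$, integration over one entry at a time gives
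\[
\E\log|\det(I-DM)|\ge\max_S\log|\det M_{S,S}| .
\]
Apply Result 2 to $f(x)=\det(\diag(x)+M\diag(x)M^*)$. By the Cauchy--Binet formula, the coefficient of $x_1\cdots x_N$ is $\sum_S|\det M_{S,S}|^2$. For $x_i=e^{2a_i}$ and $M_a=e^{-a}Me^a$ we have $f(x)/\prod x_i=\det(I+M_aM_a^*)\ge e^{2\Phi(M_a)}$. Hence
\[
2^N\max_S|\det M_{S,S}|^2\ge e^{-N}\inf_ae^{2\Phi(M_a)} .
\]
The singular values of $M_a$ are those of its $p$ blocks, and the lemma follows.
\end{proof}

For sequences of matrices write $M\approx M'$ if $\|M-M'\|_0\to0$ in probability. Call a sequence \emph{tight} if its mean singular value distributions are tight. The relation $\approx$ is preserved by sums, adjoints and multiplication by tight sequences. It implies that the L\'evy distance between the singular value distributions tends to zero. For sequences of bounded norm it means $\E\|M-M'\|_{\rm HS}^2=o(n)$.

A pair of sets $(S,S')$ with $|S|=|S'|$ is \emph{$\eta$-closed} for $M$ if $\|(I-I_{S'})MI_S\|_0\le\eta$. In words, $M$ almost maps the coordinate subspace of $S$ to that of $S'$.

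\begin{lemma}\label{lem2}
For all $\eps,\delta>0$ there is $\eta>0$ with the following property for large $n$. If $\Psi(M)\le n/\delta$, $\kappa(M)\ge\delta$ and $\eps n\le j\le(1-\eps)n$, then at most $e^{-\eta n}\binom nj$ pairs of $j$-element sets are $\eta$-closed for $M$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $n\to\infty$, $\eta\to0$ and $j/n\to p\in(0,1)$. Both $M$ and $M^{-1}$ are tight. If $(I-I_{S'})MI_S\approx0$, then $I_S\approx M^{-1}I_{S'}MI_S$, and a comparison of ranks shows that
\begin{equation}\label{size}
|S'|\ge|S|-o(n).
\end{equation}
Let $g(S)$ be the minimum over $S'$ of $\|(I-I_{S'})MI_S\|_0+\big||S'|-|S|\big|/n$. Changing one element of $S$ changes $g(S)$ by at most $2/n$. Call a sequence of random sets \emph{regular} if $g(S)\to0$ in probability, and call a minimizer $S'$ its partner.

Let $S_1,S_2$ be regular. Then \eqref{size} applies to $(S_1\cup S_2,S_1'\cup S_2')$ and to $(S_1\cap S_2,S_1'\cap S_2')$. The two inequalities add up to an asymptotic equality, so each of them is an asymptotic equality. Thus $S_1\cup S_2$ and $S_1\cap S_2$ are regular.

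Likewise, if $(S,S_1')$ and $(S,S_2')$ are $\eta$-closed, then \eqref{size} for $(S,S_1'\cap S_2')$ shows that $S_1'$ and $S_2'$ differ in $o(n)$ elements. So each $S$ is the first member of at most $e^{o(n)}$ closed pairs. It follows that a Bernoulli random set of density $j/n$ satisfies $g(S)\le\eta$ with probability at least $e^{-o(n)}$. By the bounded differences inequality it is regular. Taking intersections and unions of independent copies, we find that Bernoulli sets of density $1-(1-p^u)^v$ are regular for all integers $u,v\ge1$. These numbers are dense in $[0,1]$, and $\E g(S)$ is $2$-Lipschitz in the density. Hence a Bernoulli set $S$ of density $1/2$ is regular, and so is its complement.

By \eqref{size} for their union, the partners of these two sets are complementary up to $o(n)$ elements. Therefore
\begin{equation}\label{signs}
M\Sigma\approx\Sigma'M,
\end{equation}
where $\Sigma=2I_S-I$ has independent uniform signs on the diagonal and $\Sigma'=2I_{S'}-I$. Put $G=(I+M^*M)^{-1}$, and let $G_0$ be its diagonal part. By \eqref{signs} and the resolvent identity, $\Sigma G\Sigma\approx G$. Since $\E\|\Sigma G\Sigma-G\|^2_{\rm HS}=2\|G-G_0\|_{\rm HS}^2$, we get $G\approx G_0$. Hence $H=(G_0^{-1}-I)^{1/2}$ and $H^{-1}$ are tight, and $M^*M\approx H^2$. So $MH^{-1}\approx W$, where $W$ is the unitary polar factor of $MH^{-1}$. Now \eqref{signs} gives $W\Sigma W^*\approx\Sigma'$, and thus
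\[
\sum_{i,l}|W_{il}|^4=\E\sum_i|(W\Sigma W^*)_{ii}|^2=n-o(n).
\]
All but $o(n)$ rows of $W$ therefore have an entry of modulus $1-o(1)$, and these entries lie in distinct columns. Since $M\approx WH$, we obtain $\kappa(M)\to0$, a contradiction.
\end{proof}

In the next two lemmas we fix $\rho\in(0,1)$ and $0<\eps<\min(\rho,1-\rho)/7$, take $n$ large, and set
\[
k=\lfloor\rho n\rfloor,\qquad h=\lceil\eps n\rceil,\qquad
\Omega(M)=\Phi_{k+6h}(M)-\Phi_{6h}(M).
\]
Let $a^\downarrow$ be the decreasing rearrangement of $a\in\R^n$, and let $\mathcal I=\{h+1,\dots,n-h\}$. We call $a$ \emph{centered} if $\sum_{i\in\mathcal I}a_i^\downarrow=0$, and we then put $\Delta(a)=n^{-1}\sum_{i\in\mathcal I}|a_i^\downarrow|$. A list of matrices $A_1,\dots,A_q$ is \emph{$\eta$-connecting} if there are no sets $S_0,\dots,S_q$, of a common size in $[\eps n,(1-\eps)n]$, such that $(S_{t-1},S_t)$ is $\eta$-closed for $A_t$ for every $t$.

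\begin{lemma}\label{lem3}
Let $M$ be invertible, let $a,b$ be centered, and put $N=e^{-b}Me^a$. Then
\begin{align}
\Phi_k(N)+\Psi(M)&\ge\eps\,\Phi(N)\ge0,\label{coercive}\\
\Phi_k(N)&\ge\Omega(M)-n(\Delta(a)+\Delta(b))/\eps.\label{flat}
\end{align}
Let $A_1,\dots,A_q$ be invertible and $\eta$-connecting, with $\eta\le1$. Let $a_0,\dots,a_q$ be centered and put $N_t=e^{-a_t}A_te^{a_{t-1}}$. Then, with $C_0=(6q+13)^2/\eta^2$,
\begin{equation}\label{poincare}
n\min_{0\le t\le q}\Delta(a_t)\le C_0\sum_{t=1}^q\big(\Phi(N_t)+\Psi(A_t)+n\big).
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{GN} to $e^a=M^{-1}e^bN$, we obtain for every index set $E$
\begin{equation}\label{sorted}
\sum_{i\in E}(a_i^\downarrow-b_i^\downarrow)\le\Phi_{|E|}(N)+\Psi(M).
\end{equation}
The choice $E=\mathcal I$ shows that the concave function $f(j)=\Phi_j(N)+\Psi(M)$ is nonnegative at $j=n-2h$. It is also nonnegative at $j=0$. Since $h\le k\le n-3h$, concavity gives $f(k)\ge0$ and $f(j)\le(n/h)f(k)$ for all $j$. This proves \eqref{coercive}.

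All but $3h$ coordinates of $a$ are at most $\Delta(a)/\eps$ in absolute value, and similarly for $b$. Delete the exceptional columns and rows of $N$. By interlacing,
$s_i(N)\ge e^{-(\Delta(a)+\Delta(b))/\eps}s_{i+6h}(M)$, and \eqref{flat} follows.

Let $\Delta$ be the minimum and $Z$ the sum in \eqref{poincare}, and put $\theta=\eta/(6q+13)$. Suppose that $Z<\theta^2n\Delta$. Then $w=\theta\Delta$ satisfies $w\ge1/\theta$, because $Z\ge n$. For $|s|<\Delta/2$ put $S_t=\{i:(a_t)_i>s\}$. A centered vector has $a^\downarrow_{h+1}\ge\Delta(a)/2$ and $a^\downarrow_{n-h}\le-\Delta(a)/2$, so $h<|S_t|<n-h$. By centering and \eqref{sorted},
\[
\int_{-\Delta/2}^{\Delta/2}\sum_{t=1}^q\big||S_t|-|S_{t-1}|\big|\,ds
\le\sum_{t=1}^q\sum_{i\in\mathcal I}|(a_{t-1})_i^\downarrow-(a_t)_i^\downarrow|\le2Z .
\]
Averaging over $s$, we find a level at which
\[
\sum_{t=1}^q\big||S_t|-|S_{t-1}|\big|+\#\{(t,i):s<(a_t)_i\le s+2w\}\le(2q+4)\theta n .
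\]
Consider the submatrix of $A_t$ with rows outside $S_t$ and columns in $\{i:(a_{t-1})_i>s+2w\}$. If it has $j$ singular values above $e^{-w}$, then $N_t$ has $j$ singular values above $e^w$. So $j\le Z/w\le\theta n$. Restore the remaining columns of $S_{t-1}$, and then change each $S_t$ in at most $(2q+4)\theta n$ elements so that it has size $|S_0|$. The matrix $(I-I_{S_t})A_tI_{S_{t-1}}$ now has at most $(6q+13)\theta n=\eta n$ singular values above $e^{-w}$, and $e^{-w}\le\eta$. All the pairs are thus $\eta$-closed, which is a contradiction.
\end{proof}

The next lemma is the main step. A bounded number of random factors, inserted between arbitrary matrices, prevents cancellation between them.

\begin{lemma}\label{lem4}
Assume {\rm(C1)}, {\rm(C2)} and {\rm(C5)}. There are constants $\ell$ and $C$ for which the following holds for all large $n$. Let $Y_1,Y_2,\dots$ be independent copies of
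\begin{equation}\label{Y}
Y=D_\ell X_\ell\cdots D_1X_1D_0 .
\end{equation}
Then for all $J\ge1$ and all deterministic invertible $M_1,\dots,M_J$,
\[
\E\log|\det(I-M_JY_J\cdots M_1Y_1)|\ge\sum_{j=1}^J\big(\Omega(M_j)-\eps\Psi(M_j)-Cn\big).
\]
\end{lemma}

\begin{proof}
By (C5) and Markov's inequality, there is $\delta>0$ such that, for large $n$, the event $\{\kappa(X)\ge\delta,\ \Psi(X)\le n/\delta\}$ has probability at least $\delta$. Take $\eta\le1$ from Lemma~\ref{lem2} and put $q=\lceil1/\eta\rceil$. The event is invariant under permutations of the columns. Conditionally on it, for each fixed $S$ of admissible size, the expected number of $\eta$-closed pairs $(S,S')$ is therefore at most $e^{-\eta n}$. If we condition on the event for each of $X_1,\dots,X_q$, the expected number of chains $S_0,\dots,S_q$ of closed pairs is at most $2^ne^{-q\eta n}\to0$. Hence $X_1,\dots,X_q$ is $\eta$-connecting with probability at least $\beta=\delta^q/2$.

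Put $T=\lceil24C_0/(\beta\eps^3)\rceil$ and $\ell=qT$. Split the factors $X_t$ of each $Y_j$ into $T$ consecutive lists of length $q$. Call $j$ \emph{good} if at least $\beta T/2$ of these lists are $\eta$-connecting. By Chebyshev's inequality, $j$ fails to be good with probability at most $4/(\beta T)\le\eps/8$.

Condition on all the factors $X_t$. Together with the $M_j$ they form a cyclic sequence $A_1,\dots,A_p$, $p=J(\ell+1)$, with an independent matrix of phases between any two neighbors. By Lemma~\ref{lem1} and $\Phi\ge\Phi_k$, the conditional expectation of the logarithm is at least $\inf_a\mathcal E(a)-np$, where
\[
\mathcal E(a)=\sum_{t=1}^p\Phi_k(N_t),\qquad N_t=e^{-a_t}A_te^{a_{t-1}},\qquad a_p=a_0.
\]
Adding a constant to one of the vectors $a_t$ does not change $\mathcal E$, so we take them all centered. Let $\Theta_0$ be the sum of $\Psi$ over the $J\ell$ factors $X_t$, and let $\Theta=\Theta_0+\sum_j\Psi(M_j)$. We may restrict the infimum to those $a$ with $\mathcal E(a)\le\mathcal E(0)\le\Theta$. For them \eqref{coercive} gives $\sum_t\Phi(N_t)\le2\Theta/\eps$.

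Among the $\ell+1$ vectors $a_t$ adjacent to the factors of $Y_j$, choose one, $b_j$, with the smallest $\Delta$. Summing \eqref{poincare} over the connecting lists, we get
\begin{equation}\label{spread}
\sum_{j\ \rm good}n\Delta(b_j)\le\frac{2C_0}{\beta T}\Big(\frac{2\Theta}\eps+\Theta+J\ell n\Big)\le\frac{\eps^2}4(\Theta+J\ell n).
\end{equation}
Now multiply together the $N_t$ between consecutive chosen positions. By subadditivity,
\[
\mathcal E(a)\ge\sum_{j=1}^J\Phi_k(e^{-b_{j+1}}M_j'e^{b_j}),
\]
with $j$ taken modulo $J$. Here $M'_j$ is $M_j$ multiplied on both sides by some of the factors $X_t$, and each factor occurs exactly once in the sum. Let $\vartheta_j$ be the sum of $\Psi$ over the factors $X_t$ in $M_j'$, so that $\sum\vartheta_j=\Theta_0$.

If $j$ and $j+1$ are good, then \eqref{flat} and \eqref{GN} bound the $j$-th term below by
$\Omega(M_j)-\vartheta_j-n(\Delta(b_j)+\Delta(b_{j+1}))/\eps$.
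Otherwise \eqref{coercive} bounds it below by $-\Psi(M_j')\ge\Omega(M_j)-\vartheta_j-2\Psi(M_j)$. With \eqref{spread} this yields
\[
\inf_a\mathcal E(a)\ge\sum_j\Omega(M_j)-\Theta_0-\frac\eps2(\Theta+J\ell n)
-2\sum_j\Psi(M_j)\,\mathbf 1\{j\text{ or }j+1\text{ is not good}\}.
\]
Each indicator has mean at most $\eps/4$, and $\E\Theta_0\le KJ\ell n$. Taking expectations finishes the proof.
\end{proof}

The last lemma removes the phases and compares products with powers. Its proof is the graph expansion for permutation invariant matrices of Male (2020) and Au \emph{et al.} (2021). For unitarily invariant matrices the relation between products and powers is discussed by Burda, Nowak and Swiech (2012).

\begin{lemma}\label{lem5}
Assume {\rm(C1)} and {\rm(C2)}, and fix $L$, $\ell$ and $z\in\mathbb C$. For each of the following pairs, the L\'evy distance between the mean singular value distributions tends to zero:
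\begin{itemize}
\item[\rm(a)] $P_{L+\ell}Q$ and $P_LYQ$, where $Y$ has the law of \eqref{Y} and is independent of $P_L$, and $Q$ is any sequence of deterministic orthogonal projections;
\item[\rm(b)] $X-zI$ and $X-|z|I$;
\item[\rm(c)] $P_L$ and $X^L$, provided that {\rm(C6)} holds.
\end{itemize}
\end{lemma}

\begin{proof}
Replace each factor $X$ by $X(I+X^*X/R^2)^{-1}$. This matrix has norm at most $R$, and (C1) and (C6) are preserved. The change is small in $\E\|\cdot\|_0$ for large $R$, uniformly in $n$. So we may assume bounded norms and compare moments. After conditioning, each moment is a combination of terms
\begin{equation}\label{word}
n^{-1}\E\tr\big(A_1\Pi_{c_1}^{\pm1}A_2\Pi_{c_2}^{\pm1}\cdots A_p\Pi_{c_p}^{\pm1}\big)
\end{equation}
with bounded deterministic $A_i$.

Expand the trace. Partition the $p$ permutation letters by putting two in the same block if they use the same entry of the same $\Pi_c$. Given such a partition $\pi$, give each block a row vertex and a column vertex, joined by a \emph{link}. The $A_i$ are the edges of a graph $G_\pi$ on these vertices; links are not counted as its edges. The trace defines a closed walk that uses every link, and uses each edge of $G_\pi$ exactly once. The contribution of $\pi$ to \eqref{word} is $(1+o(1))n^{-|\pi|-1}$ times the sum in Result 3, restricted so that the row vertices of each $\Pi_c$ have distinct labels, and so do its column vertices.

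By inclusion and exclusion, this restricted sum is a signed combination of unrestricted sums for graphs obtained from $G_\pi$ by adding edges that carry $I$. Adding an edge either joins two trees of the forest or contracts a path in one tree, and in neither case does $\chi$ increase. So $\pi$ contributes $O(n^{\chi(G_\pi)-|\pi|-1})$.

Suppose that $G_\pi$ has a bridge. Group its nodes into classes connected by links. Every class contains at least two ends of bridges: either it is the only class, or the walk must enter and leave it. A class of $v$ nodes thus adds at most $v-1$ to $\chi$, and it contains at least $v-1$ links. Hence $\chi(G_\pi)\le|\pi|$. If there is no bridge, then $\chi(G_\pi)$ is the number of components. It is at most $|\pi|+1$, with equality exactly when the links join the components into a tree. Only these \emph{tree partitions} survive. For them, between two visits to a component the walk crosses every link equally often in both directions.

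Replacing $\Pi_c$ by $D_c\Pi_c$, or by $e^{i\theta}\Pi_c$, does not change the contribution of a tree partition, because the phases cancel on each link. Every other contribution is multiplied by a number of modulus at most one. By (C1), this proves (a) and (b).

For (c) we compare $A^{(L)}\Pi_{L-1}\cdots\Pi_1A^{(1)}$ with $A\Pi\cdots\Pi A$, where the $A^{(t)}$ are independent copies of $A$. In a moment of either matrix, give each letter the level of its position in the product. Crossing a link raises the level by one in one direction and lowers it by one in the other. So in a tree partition each component has a single level, and the two moments have the same tree partitions. Restrictions on labels in different components are negligible, since an edge between two components lowers $\chi$. The contribution of a tree partition is therefore a product over the components. The factor for a component at level $t$ is a bounded function of $A^{(t)}$ in the first moment, and the same function of $A$ in the second. This function is a combination of graph sums over two-edge-connected graphs, divided by $n$.

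It remains to see that such a function has variance $o(1)$. Suppose that one edge carries $uv^*$, with unit vectors $u$ and $v$. Replace it by two pendant edges that carry $u\mathbf 1^*/n$ and $\mathbf 1v^*/n$, each of norm $n^{-1/2}$. The sum is unchanged, and the new forest is a path, so the sum is $O(1)$ by Result 3. Hence changing one of the random elements in (C6) changes the normalized sum by $O(1/n)$. The Efron--Stein inequality bounds the variance by $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
It suffices to show that every subsequence has a further subsequence along which the conclusion holds. By concavity and boundedness we may assume that
\[
\phi_L(\rho)=\lim_n\frac1{nL}\E\Phi_{\lfloor\rho n\rfloor}(P_L),\qquad0\le\rho<1,
\]
exists for each $L$, locally uniformly on $(0,1)$. We may also assume that $\E\kappa(X)$ converges and that $n^{-1}\E\log|\det X|\to\bar\gamma$. By subadditivity, $\phi_L\to\phi:=\inf_L\phi_L$. The function $\phi$ is bounded and concave. We have
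\begin{equation}\label{top}
\E\max_{i\le j}\Phi_i(P_m)\le m\big(jR+\E\Phi(e^{-R}X)\big)\qquad\text{for all }R>0,
\end{equation}
so (C2) gives $\phi(0+)=\phi(0)=0$. Let $\mu$ be the law of $e^{\phi'(u)}$ for $u$ uniform on $(0,1)$. Then
\begin{equation}\label{F}
F(s):=\sup_{0<\rho<1}(\phi(\rho)+\rho s)=\int(s+\log x)^+\,d\mu(x),\qquad s\in\R .
\end{equation}
Let $m=m_n\to\infty$ be arbitrary. Write $F_n^\mu(s)$ and $F_n^\nu(s)$ for the same integral with respect to $\mu_n$ and $\nu_n$. By Result 1, $F_n^\mu(s)\le F_n^\nu(s)=\Phi(e^{ms}P_m)/(nm)$.

\smallskip
\emph{Upper bound.} Cut $P_m$ into blocks of length $L$. Subadditivity and the weak law of large numbers for uniformly integrable variables give
\[
\E\big(\Phi_{\lfloor\rho n\rfloor}(P_m)/(nm)-\phi_L(\rho)\big)^+\to0 .
\]
By \eqref{top}, the maximum in $\Phi=\max_k\Phi_k$ can be restricted to a fixed fine grid of values of $k/n$ in $[0,1)$, with a small error in mean. Letting $L\to\infty$, we obtain
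\begin{equation}\label{upper}
\E(F_n^\nu(s)-F(s))^+\to0 .
\end{equation}
We shall prove that
\begin{equation}\label{lower}
\liminf_n\E F_n^\mu(s)\ge F(s)\ \text{ in case (i)},\qquad
\liminf_n\E F_n^\nu(s)\ge F(s)\ \text{ in case (ii)}.
\end{equation}

\smallskip
\emph{Almost monomial factors.} Suppose that $\E\kappa(X)\to0$. Then (C5) fails, so (C4) holds. We have $X\approx W$ for a random monomial matrix $W$. By monotone rearrangement we may take $W$ to have the same singular values as $X$. By (C1) we may take it to be permutation invariant. Then $P_L\approx W_L\cdots W_1$ for independent copies $W_t$, and the logarithms of the singular values are uniformly integrable on both sides. In a given column of $W_L\cdots W_1$, the logarithm of the modulus of the nonzero entry is a sum of $L$ independent copies of $\log s$, where $s$ is a uniformly chosen singular value of $X$. The weak law of large numbers, which is uniform in $n$, gives $\phi(\rho)=\rho\bar\gamma$. Thus $F(s)=(s+\bar\gamma)^+$, and \eqref{lower} follows from $F_n^\mu(s)\ge(s+(nm)^{-1}\log|\det P_m|)^+$.

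From now on we may assume (C5). Fix $\rho$ and $\eps$, and let $k,h,\ell,C$ be as in Lemma~\ref{lem4}. Put
\[
\omega_L=\lim_n\frac{\E\Omega(P_L)}{nL}=\phi_L(\rho+6\eps)-\phi_L(6\eps).
\]
It tends to $\phi(\rho)$ if first $L\to\infty$ and then $\eps\to0$.

\smallskip
\emph{Case} (i). Let $J=\lfloor m/(L+\ell)\rfloor$. By (C3) and invariance of the spectrum under cyclic shifts, the eigenvalues of $e^{ms}P_m$ have the law of those of $M_JY_J\cdots M_1Y_1$. Here the $M_j$ and $Y_j$ are all independent, and $M_j$ is $e^{ms/J}$ times a copy of $P_L$, except that $M_J$ also contains the fewer than $L+\ell$ remaining factors. We have $\log|\det(I-e^{ms}P_m)|\le nmF_n^\mu(s)+n\log2$. Lemma~\ref{lem4}, applied conditionally on the $M_j$, gives
\[
\liminf_n\E F_n^\mu(s)\ge\frac{L\omega_L-C}{L+\ell}+\rho s-\eps(K+|s|).
\]
Let $L\to\infty$, then $\eps\to0$, and take the supremum over $\rho$.

\smallskip
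\emph{Case} (ii). We bound the growth of an arbitrary subspace over a bounded time. Let $V$ be a deterministic $n\times k$ isometry, let $Q=VV^*$, and let $V_\perp$ be an isometry onto the orthogonal complement. For $t>0$ put
\[
Q_t=e^tQ+e^{-t}(I-Q),\qquad\Xi_t(M)=\Phi(e^{-t}M)+\Phi(e^{-t}M^{-1}).
\]
Fischer's inequality for $I+Q_tM^*MQ_t$, followed by interlacing, gives
\begin{equation}\label{fischer}
\Phi(MQ_t)\le\Phi(e^tMV)+\Phi(e^{-t}MV_\perp)+n\le kt+\Phi_k(MV)+\Xi_t(M)+n .
\end{equation}
Given $P_L$, choose a unitary $W$ that maps the span of the first $k$ left singular vectors of $P_L$ onto the range of $Q$. Then $M_1=Q_tWP_L$ satisfies
\[
\Omega(M_1)=\Omega(P_L)+(k-12h)t,\qquad\Psi(M_1)\le\Psi(P_L)+nt .
\]
Moreover,
\[
\log|\det(I-M_1Y)|=\log|\det(I-WP_LYQ_t)|\le\Phi(P_LYQ_t)+n .
\]
Take $t=RL$, so that $\E\Xi_t(P_LY)\le L\,\E\Xi_R(X)+K\ell n$. Lemma~\ref{lem4} with $J=1$ and \eqref{fischer} yield
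\[
\liminf_n\inf_V\frac{\E\Phi_k(P_LYV)}{nL}\ge\omega_L-\eps(K+13R)-\sup_n\frac{\E\Xi_R(X)}n-\frac{C+K\ell+2}L .
\]
By (C2), (C4) and interlacing, the logarithms of the singular values of $P_LYV$ and of $P_{L+\ell}V$ are uniformly integrable. So Lemma~\ref{lem5}(a) allows us to replace $P_LY$ by $P_{L+\ell}$. Given $\delta>0$, choose $R$ large, then $\eps$ small, then $L$ large, and put $L'=L+\ell$. For all large $n$,
\begin{equation}\label{everyV}
\inf_V\E\Phi_k(P_{L'}V)\ge nL'(\phi(\rho)-\delta).
\end{equation}
If $V'$ is an isometry onto the range of $MV$, then $\Phi_k(M'MV)=\Phi_k(M'V')+\Phi_k(MV)$. Hence \eqref{everyV} can be applied to successive independent blocks, and each remaining factor costs at most $Kn$ in mean. Since $\Phi_k(P_m)\ge\Phi_k(P_mV)$, we get $\liminf_n\E F_n^\nu(s)\ge\phi(\rho)+\rho s-\delta$. This completes the proof of \eqref{lower}.

\smallskip
By \eqref{upper} and \eqref{lower}, $F_n^\nu(s)\to F(s)$ in $L^1$ for each $s$, and in case (i) the same holds for $F_n^\mu(s)$. Taking difference quotients in $s$, we see that $\nu_n\to\mu$, and in case (i) $\mu_n\to\mu$, weakly in probability. The measure $\mu$ was defined without reference to $m_n$. By the definition of the Lyapunov exponents, there is a sequence $m_n$ growing so fast that $\dL(\nu_n,\lambda_n)\to0$ in probability. Hence $\lambda_n\to\mu$, and Theorem~\ref{thm1} is proved.
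\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Work along a subsequence as above, refined so that the mean singular value distributions used below converge. Fix $r>0$ and put $Z=X/r$. We showed that $\E F_n^\nu(s)\to F(s)$ for every $m_n\to\infty$, however slow. Together with Lemma~\ref{lem5}(c) and (C2), this gives
\[
F(-\log r)=\lim_{L\to\infty}\lim_n\frac1{nL}\E\Phi(Z^L).
\]

We have $Z^L-I=\prod_{\zeta^L=1}(Z-\zeta I)$. By Result 4 and Lemma~\ref{lem5}(b), the integral of $\log t$ with respect to the limiting singular value distribution of $Z^L-I$ is $L(U(r)-\log r)$. Since $s_i(Z^L-I)\le2\max(1,s_i(Z^L))$, it follows that $F(-\log r)\ge U(r)-\log r$.

For the reverse inequality, let $\mathcal L_W$ be the $L\times L$ block matrix with $Z$ on the diagonal, $-I$ just above the diagonal, and $W$ in the lower left corner. Then $|\det\mathcal L_W|=|\det(Z^L+W)|$. If $W$ is the unitary polar factor of $Z^L$, this equals $\det(I+|Z^L|)\ge e^{\Phi(Z^L)}$. The matrix $\mathcal L_{-I}$ is unitarily equivalent to $\bigoplus_{\zeta^L=1}(Z-\zeta I)$. It differs from $\mathcal L_W$ by a matrix of rank at most $n$ and norm at most $2$. For $\eta>0$, the last inequality of Result 1 gives
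\[
\Phi(Z^L)\le\sum_{\zeta^L=1}\log\det(\eta I+|Z-\zeta I|)+n\log(1+2/\eta).
\]
Divide by $nL$, take expectations, and let $n\to\infty$, $L\to\infty$ and $\eta\to0$ in this order. We obtain $F(-\log r)\le U(r)-\log r$.

By \eqref{F}, we conclude that $U(r)=\int\log\max(x,r)\,d\mu(x)$. Differentiation gives $\mu((0,r])=rU'(r)$. So $\mu$ does not depend on the subsequence, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Condition (C1) is clear in all cases, and so is (C3) where it is needed. Condition (C6) holds with the rows of $A$ and $B$ in (a). In (b) and (c) we use the phases, and write each permutation as a product of $n$ independent random transpositions or identities.

(a) Put $\hat A=n^{-1/\alpha}A$ and $p=\alpha/4$. For any matrix $M$, $\sum s_i(M)^p$ is at most the sum of the $p$-th powers of the row lengths. If the rows are linearly independent, then $\sum s_i(M)^{-p}\le\sum d_i^{-p}$, where $d_i$ is the distance of row $i$ from the span of the others. Both bounds follow from the concavity of $x^{p/2}$, applied to $MM^*$ and to its inverse. The first gives $\E\sum s_i(\hat A)^p=O(n)$.

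Let $x=(\sqrt{w_j}g_j)_{j\le n}$ be a row of $A$, and let $Q$ be an orthogonal projection of rank $l$. Given the $w_j$, the variable $\|Qx\|^2$ is a Gaussian quadratic form with trace $\tau=\sum w_jQ_{jj}$. By convexity, the conditional mean of $\|Qx\|^{-p}$ is at most $\tau^{-p/2}\E|g|^{-p}$. The law of $\tau$ is that of $(\sum Q_{jj}^{\alpha/2})^{2/\alpha}w$, which is at least $l^{2/\alpha}w$. As $w$ has all negative moments, $\E\|Qx\|^{-p}=O(l^{-1/4})$. Apply the second bound to the first $n-l+1$ rows of $\hat A$. By interlacing,
\[
\E\,s_{n-2l+2}(\hat A)^{-p}=O\big((n/l)^{5/4}\big),\qquad1\le l\le(n+1)/2 .
\]
Hence $\E\sum_i\log^2s_i(\hat A)=O(n)$. By subadditivity, $X$ satisfies (C2) and (C4).

Now $B-rA=A(X-rI)$ has the law of $(1+r^\alpha)^{1/\alpha}A$. Along any subsequence on which the mean singular value distributions converge, Result 4 gives $U(r)=\alpha^{-1}\log(1+r^\alpha)$. Theorem~\ref{thm2} proves (a).

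(b) Here $\|X\|\le d$. The determinant is affine in each entry of $D_1$, and the coefficient of their product has modulus one. Since $\E|a+be^{i\theta}|^{-1/2}\le C_1|b|^{-1/2}$ with an absolute constant $C_1$, we get $\E|\det X|^{-1/2}\le C_1^n$. This proves invertibility and (C2). If $\E\kappa(X)\to0$ along a subsequence, then the off-diagonal part of $X^*X$ would have mean squared Hilbert--Schmidt norm $o(n)$. This mean is $(d(d-1)+o(1))n$, so (C5) holds.

The permutations have $O(1)$ short cycles in mean, and phases cancel on trees. So the $*$-moments of $X$ converge to those of a sum of $d$ free Haar unitaries. The Brown measure of this sum has density $d^2(d-1)/(\pi(d^2-|z|^2)^2)$ on $|z|^2\le d$ (Haagerup and Larsen, 2000), which gives (b).

(c) All singular values of $X$ lie in $[1-c,1+c]$, so (C2) and (C4) hold. The $*$-moments converge to those of the $R$-diagonal element $y=u_1+cu_2$, where $u_1,u_2$ are free Haar unitaries. By Theorem 4.4 of Haagerup and Larsen (2000), $t=\mu((0,r])\in(0,1)$ is determined by $r^{-2}=\mathcal S(t-1)$, where $\mathcal S$ is the $S$-transform of $y^*y$. The law of $y^*y$ is the arcsine law on $[(1-c)^2,(1+c)^2]$. Thus $\mathcal S(t-1)=xt/(t-1)$, where $1-2(1+c^2)x+(1-c^2)^2x^2=t^{-2}$. Eliminating $x$, we find
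\[
(t+1)r^4-2t(1+c^2)r^2+(t-1)(1-c^2)^2=0,
\]
which is the stated formula.
\end{proof}

\section*{References}
{\small
\newcommand{\rf}{\par\noindent\hangindent 25pt }

\rf Akemann, G., Baik, J. and Di Francesco, P., eds. (2011). \emph{The Oxford Handbook of Random Matrix Theory}. Oxford University Press.

\rf Au, B., C\'ebron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. \emph{Ann. Probab.} 49, 157--179.

\rf Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\rf Bordenave, C. and Chafa\"\i, D. (2012). Around the circular law. \emph{Probab. Surv.} 9, 1--89.

\rf Burda, Z., Nowak, M. A. and Swiech, A. (2012). Spectral relations between products and powers of isotropic random matrices. \emph{Phys. Rev. E} 86, 061137.

\rf Chang, S. and Qi, Y. (2017). Empirical distribution of scaled eigenvalues for product of matrices from the spherical ensemble. \emph{Statist. Probab. Lett.} 128, 8--13.

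\rf Cohen, J. E. and Newman, C. M. (1984). The stability of large random matrices and their products. \emph{Ann. Probab.} 12, 283--310.

\rf Cook, J. and Derrida, B. (1990). Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. \emph{J. Stat. Phys.} 61, 961--986.

\rf Gorin, V. and Sun, Y. (2022). Gaussian fluctuations for products of random matrices. \emph{Amer. J. Math.} 144, 287--393.

\rf G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of matrix-valued functions of independent random matrices and free probability. \emph{Random Matrices Theory Appl.} 4, 1550005.

\rf Gurvits, L. (2008). Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15, R66.

\rf Haagerup, U. and Larsen, F. (2000). Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176, 331--367.

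\rf Haagerup, U. and Schultz, H. (2007). Brown measures of unbounded operators affiliated with a finite von Neumann algebra. \emph{Math. Scand.} 100, 209--263.

\rf Haagerup, U. and Schultz, H. (2009). Invariant subspaces for operators in a general II$_1$-factor. \emph{Publ. Math. IH\'ES} 109, 19--111.

\rf Hanin, B. and Jiang, T. (2025). Global universality of singular values in products of many large random matrices. arXiv:2503.07872.

\rf Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 287--322.

\rf Hanin, B. and Paouris, G. (2021). Non-asymptotic results for singular values of Gaussian matrix products. \emph{Geom. Funct. Anal.} 31, 268--324.

\rf Herman, M. (1983). Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.} 58, 453--502.

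\rf Isopi, M. and Newman, C. M. (1992). The triangle law for Lyapunov exponents of large random matrices. \emph{Comm. Math. Phys.} 143, 591--598.

\rf Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of product ensembles. \emph{J. Theoret. Probab.} 32, 353--394.

\rf Kargin, V. (2008). Lyapunov exponents of free operators. \emph{J. Funct. Anal.} 255, 1874--1888.

\rf Male, C. (2020). Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. \emph{Mem. Amer. Math. Soc.} 267, no. 1300.

\rf Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2272--2288.

\rf Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm. Math. Phys.} 103, 121--126.

\rf Oseledets, V. I. (1968). A multiplicative ergodic theorem. \emph{Trans. Moscow Math. Soc.} 19, 197--231.

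\rf Zeng, X. (2016). Eigenvalues distribution for products of independent spherical ensembles. \emph{J. Phys. A} 49, 235201.
\par}

\end{document}
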